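# Absence of Anderson localization in energy stratified lattice models

Claude

*Autonomous unpublished manuscript*

## Abstract

**We ask which fixed, translation-invariant hopping terms are compatible with Anderson localization. The hopping is a bounded operator on ℤᵈ, d ≥ 1, and the site energies are i.i.d. with a density. We prove that almost surely there are no eigenvalues, at any energy and any disorder strength, in two cases. In the first, the dispersion consists of finitely many Lipschitz bands, at least two, separated by gaps and lying over arbitrary measurable sets of momenta. This includes the projector onto every nontrivial set of momenta. In the second, the hopping amplitudes are comparable to |x|⁻ˢ with s < d, whatever their phases. For Cauchy site energies and every bounded hopping, we bound the typical support of an eigenfunction from below by the ℓ¹ norm of the off-diagonal averaged resolvent. For the model of Kutlin and Khaymovich with rank N^β, 0 < β < 1, and Cauchy site energies, we show that the fractal dimension lies between half of their predicted value and that value.**

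## 1 Introduction

Anderson's case for localization rests on a count of resonances [1]. Two sites at separation $x$ hybridize with a probability proportional to the hopping amplitude $|V(x)|$. Localization should therefore survive only if these amplitudes are summable. Levitov developed this count into a theory of the marginal case [2]. The convergent side is a theorem: Aizenman and Molchanov proved localization at strong, regular disorder when $\sum_x|V(x)|^p<\infty$ for some $p<1$ [3]. For recent work on localization with power-law hopping, see [4].

The divergent side is more delicate, since the count can give the wrong answer. In the Richardson and Burin–Maksimov models, a few collective levels absorb the hopping and the remaining states are found to stay localized [5–7]. This is known as cooperative shielding or correlation-induced localization.

Kutlin and Khaymovich asked how robust the effect is [8]. They lifted $N^\beta$ randomly chosen plane waves out of a degenerate level. A self-averaging calculation and numerics indicated that the bulk states become fractal for every $\beta>0$. They left open the case of correlated hopping eigenvalues and momenta.

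That case is difficult because the hopping has no randomness to average over. One must show that multiple scattering cannot cancel a long hop. The closest rigorous delocalization results use random hopping [9], the geometry of a tree [10], or weak disorder [11]. We know of no published result that excludes point spectrum at arbitrarily strong disorder for the fixed hopping terms considered here.

We prove that, on the infinite lattice, lifting any nontrivial set of momenta by a fixed energy destroys localization completely. The set may be arbitrarily irregular or structured, and the lift may be arbitrarily small compared with the disorder. The same method confirms Anderson's count for every bounded power-law hopping with exponent below the dimension. For Cauchy disorder it yields an inequality valid for all bounded hopping terms, which we apply to the model of [8].

## 2 Model

On $\ell^2(\mathbb Z^d)$ consider
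$$H=H_0+V,\qquad H_0=\sum_x\varepsilon_x|x\rangle\langle x|,\qquad V_{xy}=V(x-y)=\int_{\mathbb T^d}v(k)e^{ik\cdot(x-y)}dk .$$
The dispersion $v$ is real, measurable and **bounded**, and $dk$ has total mass one. The $\varepsilon_x$ are i.i.d. and their law **has a density**. No other condition is placed on this law, so the disorder strength is arbitrary. We write $|x|$ for the maximum norm.

The roughness of the dispersion is measured by
$$\omega_j(h)=\max_{1\le i\le d}\ \sup_{|t|\le h}\int|v(k+te_i)-v(k)|^j\,dk,\qquad j=1,2 .$$

**Theorem 1.** *Suppose that $v$ is not a.e. constant and that, for some $C_0$,*
$$\omega_1(h)\le C_0\,\omega_2(h)\qquad\text{for all }h>0. \tag{1}$$
*Then almost surely $H$ has no eigenvalues.*

Condition (1) says that $v$ varies mainly by jumps. It holds for $v=v_0\mathbf 1_\Lambda$, for every $v_0\ne0$ and every measurable $\Lambda$ with $0<|\Lambda|<1$.

More generally, split $\mathbb T^d$ into finitely many measurable pieces of positive measure, at least two. Let $v$ be Lipschitz on each piece, with ranges at positive distance from one another. Let $\nu(h)$ be the largest measure of a set of $k$ that change piece under a coordinate shift of length at most $h$. Then $\omega_1\le C(\nu+h)$ and $\omega_2\ge c\nu$. Subadditivity gives $\nu(h)\ge ch$ for $h\le1$, so (1) holds.

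In $d=1$, condition (1) also holds for every dispersion of bounded variation with a jump, since both moduli are then of order $h$. This covers the marginal hopping $V(x)=i/x$.

**Theorem 2.** *Suppose that, for some $0<s'<s$,*
$$|V(x)|\le C|x|^{-s}\quad(x\neq0),\qquad \sum_x|x|^{s'}|V(x)|^2=\infty .$$
*Then almost surely $H$ has no eigenvalues.*

In particular, no bounded hopping with $|V(x)|\asymp|x|^{-s}$ and $s<d$ admits a localized state. By [3], the threshold $s=d$ cannot be raised. The Burin–Maksimov hopping escapes the theorem because its dispersion is unbounded.

For Cauchy disorder we need no condition on the shape of $v$. We also allow the ring $\mathbb Z_N$, with $V$ any Hermitian circulant. Put $G(z)=(H-z)^{-1}$ and $u_x(z)=G(z)\delta_x/G_{xx}(z)$, and define
$$K(E)=\exp\,\mathbb E\log\lim_{\eta\downarrow0}\|u_0(E+i\eta)\|^2\in[1,\infty].$$
When it exists, $u_0(E+i0)$ is the eigenvector of energy $E$ obtained by tuning $\varepsilon_0$ to resonance, normalized to equal one at the origin. Thus $K$ is the typical number of sites that share an eigenfunction. In terms of the self-energy, $\|u_0\|^2=\operatorname{Im}\Sigma/\eta$, in line with the definition of the support set in [8].

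**Theorem 3.** *Let the $\varepsilon_x$ be centered Cauchy variables of half-width $W$. For real $E$ put $\overline G(x)=\langle\delta_x,(V-E-iW)^{-1}\delta_0\rangle$.*

*(a) On $\mathbb Z^d$ and on $\mathbb Z_N$,*
$$K(E)\ge 1+W\sum_{x\ne0}|\overline G(x)| .$$

*(b) On $\mathbb Z_N$,*
$$K(E)\le 2+4N\sum_{x\ne0}|\overline G(x)|^2/|\overline G(0)|^2 .$$

*(c) On $\mathbb Z^d$, almost surely $H$ has no eigenvalues in the set of those $E$ for which $\overline G\notin\ell^p$ for some $p>1$.*

On $\mathbb Z^d$, Wiener's lemma shows that $\overline G\in\ell^1$ if and only if $V\in\ell^1$. So for Cauchy disorder, finiteness of $K$ at a single energy already forces Anderson's condition $\sum_x|V(x)|<\infty$.

Now take the hopping of [8], $V=\sum_{k\le R}v_k|g_k\rangle\langle g_k|$. Here the $|g_k\rangle$ are plane waves on $\mathbb Z_N$ with distinct momenta $g_k$. Put $R_{\rm eff}=\sum_k\min(v_k^2,1)$.

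**Corollary 4.** *Let the site energies be Cauchy, fix $E$ and $W$, and let $R=o(N)$. For arbitrary real $v_k$ and arbitrary momenta, $K\le C(1+R_{\rm eff})$ for large $N$. For uniformly random momenta, $K\ge c\sqrt{R_{\rm eff}/\log N}$ with probability tending to one.*

In [8] one has $R=N^\beta$, and the $v_k$ are centered Gaussians of variance $N^{2-\gamma-\beta}$. Take $0<\beta<1$ and $\gamma<2$. Then $R_{\rm eff}=N^{D_*+o(1)}$, where $D_*=\min(\beta,2-\gamma)$ is the dimension predicted there. With probability tending to one,
$$\tfrac12D_*-o(1)\le\log_NK\le D_*+o(1).$$
This establishes a phase that is neither localized nor ergodic. It does not determine the exact dimension.

The reason for Theorem 1 is easy to state. Beyond distance $r$, every amplitude is at most of order $\omega_1(1/r)$, while their squares add up to about $\omega_2(1/r)$. Under (1), their absolute values therefore add up to a constant on each of infinitely many scales. The task is to show that the disorder cannot screen these amplitudes.

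## 3 The local resolvent at real energies

Let $H^{(x)}$ be $H$ with the site $x$ removed, and let $f_x$ be $V\delta_x$ with its entry at $x$ removed. For nonreal $z$,
$$G\delta_x=\frac{u_x}{\varepsilon_x-\Sigma_x},\qquad u_x=\delta_x-(H^{(x)}-z)^{-1}f_x,\qquad \Sigma_x=z-V(0)+\langle f_x,(H^{(x)}-z)^{-1}f_x\rangle. \tag{2}$$
Neither $u_x$ nor $\Sigma_x$ depends on $\varepsilon_x$.

We use the spectral averaging formula [12]. If $\mu$ is the spectral measure of $\delta_0$ and the Borel set $B$ does not depend on $\varepsilon_0$, then $\int_{\mathbb R}\mu(B)\,d\varepsilon_0=|B|$. In particular, a fixed energy is almost surely not an eigenvalue.

If $E$ is not an eigenvalue and $\delta_x\in\operatorname{Ran}(H-E)$, we write $G(E)\delta_x$ for the preimage of $\delta_x$. It is the norm limit of $G(E+i\eta)\delta_x$. For $M\ge1$ let
$$L_M=\{\sigma\in\mathbb R:\ \mathbb P(\varphi/2\le|\varepsilon_0-\sigma|\le\varphi)\ge\varphi/M\ \text{ for all }0<\varphi\le1/M\}.$$
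These sets increase with $M$. Their union contains every Lebesgue point at which the density is positive.

Call $E\in[-M,M]$ *good for $x$* if $G(E)\delta_x$ exists and
$$\|G(E)\delta_x\|\le M,\qquad |G_{xx}(E)|\ge1/M,\qquad \Sigma_x(E)=\varepsilon_x-1/G_{xx}(E)\in L_M .$$
Let $\mathcal E_x$ be the random set of good energies.

**Lemma 5.** *If $H$ has an eigenvalue in a Borel set $I$ with positive probability, then $\mathbb P(|\mathcal E_0\cap I|>0)>0$ for some $M$.*

*Proof.* Let $B$ be the set of $E\in I$ such that $u_0(E+i\eta)$ stays bounded as $\eta\downarrow0$ and $\Sigma_0(E+i0)\in\bigcup_ML_M$. This set does not depend on $\varepsilon_0$. By (2), boundedness of $u_0$ implies that $u_0$ converges in norm and that $\Sigma_0$ has a real limit.

At an atom of $\mu$, the vector $u_0$ converges to an eigenvector and $\Sigma_0$ converges to $\varepsilon_0$. Almost surely $\varepsilon_0\in\bigcup_ML_M$, so all atoms in $I$ lie in $B$. By translation invariance, such atoms exist with positive probability. Spectral averaging then gives $\mathbb P(|B|>0)>0$.

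By Fubini's theorem, almost surely almost every $E\in B$ is not an eigenvalue and satisfies $\Sigma_0(E)\ne\varepsilon_0$. By (2), each such $E$ is good for large $M$. ∎

Good energies control the resolvent in cones. If $|z-E|\le5|\operatorname{Im}z|$, then $|\lambda-E|\le6|\lambda-z|$ for all real $\lambda$. The spectral theorem and the resolvent identity give, for such $z$ and for $E\in\mathcal E_x\cap\mathcal E_y$,
$$\|G(z)\delta_x\|\le6M,\qquad |G_{xy}(z)-G_{xy}(E)|\le6M^2|z-E| . \tag{3}$$

Finally, let $A$ be a bounded random operator that is covariant under translations. Put $\|A\|_2^2=\mathbb E\|A\delta_0\|^2$, and let $\|A\|$ denote the essential supremum of its norm. Translation invariance gives
$$\|A\|_2=\|A^*\|_2,\qquad \|ABC\|_2\le\|A\|\,\|B\|_2\,\|C\|. \tag{4}$$

## 4 Earlier methods

The Dyson Brownian motion and rank-one increment methods [8, 9] average over the hopping. They do not apply to a fixed $V$.

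Aizenman and Warzel turned the counting of resonances into a rigorous delocalization criterion [10, 13], building on Simon and Wolff [12]. Their criterion needs lower bounds on tunneling amplitudes at real energy. On a tree these come from the factorization of the Green function. Lemma 6 below is a resonance count in their spirit, and the zero–one law in Appendix B is a form of the one in [13].

We obtain the missing lower bound from analyticity. The ingredients are classical: Privalov's cone construction [14], an estimate in the style of Kato smoothness [15], Lloyd's formula [16], and subharmonicity as used by Herman for Lyapunov exponents [17].

## 5 The continuation method

### 5.1 The main idea

Assume that $H$ has an eigenvalue with positive probability, and fix $M$ from Lemma 5. Constants may depend on $M$ and on the model.

We first show that $G_{0x}(E)$ is summable in $x$ at good energies. We then continue this smallness into the upper half-plane. There it contradicts a lower bound, because at large imaginary energy $G_{0x}$ is close to a multiple of the bare amplitude.

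For Theorem 1 the continuation may lose only a logarithm. Lemma 7 provides this precision.

### 5.2 Counting resonances

**Lemma 6.** *For all $M$ and $E$,*
$$\sum_x\mathbb E\big[|G_{0x}(E)|\,;\ E\in\mathcal E_0\cap\mathcal E_x\big]\le17M^6 .$$

*Proof.* On the indicated event, $|G_{0x}|=|G_{x0}|$. The terms with $|G_{x0}|>M^{-2}$ add up to at most $M^2\|G\delta_0\|^2\le M^4$.

For the other terms, replace $\varepsilon_x$ by an independent copy $\varepsilon_x'$ and call the new operator $H'$. Direct substitution shows that
$$w=G\delta_0+(c-G_{x0})\,u_x,\qquad c=\frac{G_{x0}}{G_{xx}(\varepsilon'_x-\Sigma_x)} \tag{5}$$
satisfies $(H'-E)w=\delta_0$ and $w(x)=c$.

Put $\varphi=|G_{x0}/G_{xx}|$, so that $|G_{x0}|/M\le\varphi\le1/M$. Since $\Sigma_x\in L_M$, we have $1\le|c|\le2$ with conditional probability at least $\varphi/M$. In that case $\|w\|\le4M^2$, because $\|u_x\|\le M^2$. The operators $H'$ and $H$ have the same law, so
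$$M^{-2}\,\mathbb E\big[|G_{x0}|\,;\,E\in\mathcal E_0\cap\mathcal E_x,\ |G_{x0}|\le M^{-2}\big]\le\mathbb P\big(\|G\delta_0\|\le4M^2,\ |G_{x0}|\ge1\big).$$
A vector of norm at most $4M^2$ has at most $16M^4$ entries of modulus at least one. Summing over $x$ finishes the proof. ∎

### 5.3 Approaching the real axis

Let $\mathcal C(E)=\{z:\operatorname{Im}z>0,\ |\operatorname{Re}z-E|\le\operatorname{Im}z\}$. Define
$$a_x=e^{-|x|}+\mathbb E\int_{\mathcal E_0\cap\mathcal E_x}|G_{0x}(E)|\,dE,\qquad b_x=a_x+\mathbb E\int_{\mathcal E_0\cap\mathcal E_x}\sup_{z\in\mathcal C(E)}|G_{0x}(z)|\,dE .$$
Lemma 6 and (3) give
$$\sum_xa_x<\infty,\qquad \sup_xb_x<\infty . \tag{6}$$

**Lemma 7.** *If $x\ne0$ and $\omega_1(\pi/|x|)\le m\le1/2$, then $b_x\le C\big(a_x+m\log(1/m)\big)$.*

*Proof.* Fix a nonreal $\zeta$ with $|\zeta|\le5\eta$, where $\eta=|\operatorname{Im}\zeta|$, and put $z=E+\zeta$. We claim that every bounded Fourier multiplier $B$ satisfies
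$$\mathbb E\int_{\mathcal E_0}\|BG(z)\delta_0\|^2dE\le C\min(1,\eta^{-1})\,\|B\|_2^2 . \tag{7}$$
By (4) and the spectral theorem,
$$\int_{\mathbb R}\|BG(z)\|_2^2\,dE=\mathbb E\int_{\mathbb R}\|G(\bar z)B^*\delta_0\|^2dE=\frac\pi\eta\|B\|_2^2 . \tag{8}$$
This proves (7) when $\eta\ge1/(60M^3)$.

For smaller $\eta$ and $E\in\mathcal E_0$, estimate (3) gives $|G_{00}(z)|\ge1/(2M)$ and then $|\Sigma_0(z)-\Sigma_0(E)|\le60M^4\eta$. Let $\mathbb E_0$ denote the average over $\varepsilon_0$ alone. Taking $\varphi=\eta$ in the definition of $L_M$, we find $\mathbb E_0|\varepsilon_0-\Sigma_0(z)|^{-2}\ge c/\eta$. By (2) and (3),
$$\|BG(z)\delta_0\|^2\le36M^2\|Bu_0(z)\|^2\le C\eta\,\mathbb E_0\|BG(z)\delta_0\|^2 .$$
Integrating and using (8) proves (7).

Next choose $i$ with $|x_i|=|x|$, and let $Q$ be multiplication by $y\mapsto e^{\mathrm i\pi y_i/x_i}$. Then
$$2G_{0x}=[Q,G]_{0x}=-(GDQG)_{0x},\qquad D=QVQ^*-V .$$
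The operator $D$ is a Fourier multiplier whose symbol has $L^1$ norm at most $m$. Taking square roots of the symbol, write $DQ=B_1^*QB_2$ with multipliers satisfying $\|B_j\|_2^2\le m$. Thus
$$2|G_{0x}(z)|\le\|B_1G(\bar z)\delta_0\|\,\|B_2G(z)\delta_x\| .$$
Cauchy–Schwarz and (7) give
$$\mathbb E\int_{\mathcal E_0\cap\mathcal E_x}|G_{0x}(E+\zeta)|\,dE\le Cm\min(1,\eta^{-1}). \tag{9}$$

Apply the mean value inequality on discs of radius $\operatorname{Im}z/2$. It gives
$$\sup_{z\in\mathcal C(E),\ \operatorname{Im}z\ge m}|G_{0x}(z)|\le C\int_{|\zeta|\le5\operatorname{Im}\zeta,\ \operatorname{Im}\zeta\ge m/2}|G_{0x}(E+\zeta)|\,\frac{d^2\zeta}{(\operatorname{Im}\zeta)^2}.$$
By (9), this part of the cone contributes at most $Cm\log(1/m)$ to $b_x$. On the rest of the cone, (3) gives $|G_{0x}(z)|\le|G_{0x}(E)|+Cm$. ∎

### 5.4 From real to complex energies

**Proposition 8.** *For every $\theta\in(0,1)$ there are a closed disc $\mathcal D$ in the upper half-plane and constants $q,L>0$ such that, for all large $|x|$,*
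$$\mathbb P\Big(\sup_{\mathcal D}|G_{0x}|\le L\,a_x^{1-\theta}b_x^{\theta}\Big)\ge q .$$

*Proof.* For $A\subset\mathbb R$, let
$$h_A(z)=\frac1\pi\int_{\mathbb R\setminus A}\frac{\operatorname{Im}z}{|E-z|^2}\,dE$$
be the harmonic measure of the complement of $A$. It tends to zero above every density point of $A$.

There are only countably many discs with rational center and radius. By Lemma 5 we can therefore fix one, $\mathcal D$, for which the event $\{\sup_{\mathcal D}h_{\mathcal E_0}\le\theta/8\}$ has probability $q_0>0$. The product measure is mixing. So the probability that this event and its translate by $x$ both occur tends to $q_0^2$.

Consider the energies $E\in\mathcal E_0\cap\mathcal E_x$ at which $|G_{0x}(E)|>La_x$ or $\sup_{\mathcal C(E)}|G_{0x}|>Lb_x$. Their expected measure is at most $2/L$. The Poisson kernel is bounded for $z\in\mathcal D$. Hence, for large $L$ and $|x|$, with probability at least $q=q_0^2/2$ there is a compact set $A\subset\mathcal E_0\cap\mathcal E_x$ that avoids these energies and has $h_A\le\theta/2$ on $\mathcal D$.

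Let $\Omega=\{z:\operatorname{dist}(\operatorname{Re}z,A)<\operatorname{Im}z\}$. At points of the upper half-plane outside $\Omega$ we have $h_A\ge1/2$. In particular, $\mathcal D\subset\Omega$. On $\Omega$, estimate (3) and the choice of $A$ give
$$|G_{0x}(z)|\le\min\big(Lb_x,\ La_x+C\operatorname{Im}z\big).$$
The subharmonic function
$$\log\frac{|G_{0x}(z)|}{La_x}-2h_A(z)\log\frac{b_x}{a_x}$$
is therefore bounded above on $\Omega$. Its upper limit is nonpositive at every finite boundary point. By the maximum principle, with $\infty$ as the only exceptional point, it is nonpositive throughout $\Omega$. Evaluating it on $\mathcal D$ proves the claim. ∎

### 5.5 The bare hopping at complex energies

Put $\tau(r)^2=\sum_{|x|>r}|V(x)|^2$, and fix $\kappa,C_1>0$. Call $r$ *regular* if $\tau(r)>0$ and
$$\tau(r')\le C_1(r/r')^\kappa\,\tau(r)\qquad\text{for }0<r'\le r.$$
Let $P_r(x)=|V(x)|^2/\tau(r)^2$, a probability distribution on $\{|x|>r\}$.

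**Proposition 9.** *For every closed disc $\mathcal D$ in the upper half-plane and every $\delta>0$, there is $c>0$ such that, for all regular $r$,*
$$\sum_xP_r(x)\,\mathbb P\Big(\sup_{\mathcal D}|G_{0x}|<c|V(x)|\Big)\le\delta .$$

*Proof.* For a covariant operator $A$ define
$$\tau_A(r)^2=\sum_{|x|>r}\mathbb E|A_{0x}|^2,\qquad [A]=\sup_{0<r'\le r}(r'/r)^\kappa\tau_A(r').$$
This seminorm vanishes on diagonal operators, and $[V]\le C_1\tau(r)$. Appendix A proves, with $C$ independent of $r$,
$$[A_1\cdots A_n]\le Cn^{2\kappa}\sum_j[A_j]\prod_{l\ne j}\|A_l\| . \tag{10}$$

For $y\ge2\|V\|$ put $G^0=(H_0-iy)^{-1}$. Then
$$G(iy)=G^0-G^0YG^0,\qquad Y=\sum_{n\ge0}(-1)^nV(G^0V)^n .$$
By (10), $[Y-V]\le C\tau(r)/y$. Equivalently to the case $r'=r$ of this bound,
$$\sum_xP_r(x)\,\mathbb E\,|Y_{0x}/V_{0x}-1|^2\le C/y^2 .$$
Fix $y$ large, independently of $r$. Then, with $P_r\otimes\mathbb P$-probability at least $1-\delta/2$, we have $|Y_{0x}|\ge|V(x)|/2$ and $|\varepsilon_0|,|\varepsilon_x|\le y$. On this event,
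$$|G_{0x}(iy)|\ge|V(x)|/(4y^2). \tag{11}$$
We also take $y$ so large that $\mathcal D\subset\{|z-iy|<y'\}$ for some $y'<y$.

Now expand $G(z)=\sum_{n\ge0}(z-iy)^nG(iy)^{n+1}$. By (10),
$$[G(iy)^{n+1}]\le C(n+1)^{2\kappa+1}y^{-n}\tau(r).$$
Minkowski's inequality gives
$$\sum_xP_r(x)\,\mathbb E\sup_{|z-iy|\le y'}|G_{0x}(z)/V(x)|^2\le C .$$
So, with probability at least $1-\delta$, the analytic function $G_{0x}/V(x)$ satisfies both (11) and a fixed upper bound on $|z-iy|\le y'$. Such functions form a compact family by Montel's theorem. None of them vanishes identically on $\mathcal D$, so their suprema on $\mathcal D$ have a positive lower bound. ∎

Apply Proposition 9 to the disc of Proposition 8, with $\delta=q/8$. Outside a set of $x$ of $P_r$-measure at most $1/8$, the probability in Proposition 9 is less than $q$. For the remaining $x$, the upper and lower bounds on $\sup_{\mathcal D}|G_{0x}|$ hold simultaneously with positive probability.

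We conclude that for every $\theta\in(0,1)$ there is $c>0$ such that, for all large regular $r$,
$$P_r\big\{x:\ a_x^{1-\theta}b_x^\theta\ge c|V(x)|\big\}\ge3/4 . \tag{12}$$

### 5.6 Stratified dispersions: proof of Theorem 1

Put $m(r)=\omega_1(\pi/r)$. This function is positive, continuous and nonincreasing, and it tends to zero. Subadditivity of $\omega_1$ and the Fourier formula for $V$ give
$$m(r')\le2(r/r')\,m(r)\quad(r'\le r),\qquad |V(x)|\le m(|x|). \tag{13}$$

We first show that $\tau(r)^2\asymp m(r)$. Parseval's identity reads
$$\int|v(k+te_i)-v(k)|^2dk=2\sum_x|V(x)|^2(1-\cos tx_i).$$
Average over $0\le t\le\pi/r$ and sum over $i$. This gives $\tau(r)^2\le C\omega_2(\pi/r)\le Cm(r)$.

By this bound and (13),
$$\sum_{|x|\le r}|x|^2|V(x)|^2\le\int_0^r2\rho\,\tau(\rho)^2d\rho\le Cr^2m(r).$$
For $\lambda\ge1$, condition (1), estimate (13) and Parseval's identity now yield
$$\frac{m(r)}{2\lambda C_0}\le\omega_2\Big(\frac\pi{\lambda r}\Big)\le4\tau(r)^2+\frac{Cm(r)}{\lambda^2}.$$
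A large fixed $\lambda$ gives $\tau(r)^2\ge cm(r)$. By (13), every $r$ is then regular with $\kappa=1/2$ and a fixed $C_1$.

Choose a small $\varrho>0$, and for large $n$ choose $r_n$ with $m(r_n)=\varrho^n$. If $\varrho$ is small enough, then $\tau(r_{n+1})^2\le\tau(r_n)^2/4$. Apply (12) with $\theta=1/2$ and $r=r_n$. We obtain disjoint sets $X_n\subset\{r_n<|x|\le r_{n+1}\}$ such that
$$\sum_{x\in X_n}|V(x)|^2\ge c\varrho^n,\qquad a_xb_x\ge c|V(x)|^2\quad(x\in X_n).$$

On $X_n$, Lemma 7 gives $b_x\le C(a_x+n\varrho^n)$. If $a_x\le n\varrho^n$, it follows that
$$a_x\ge c\,|V(x)|^2/(n\varrho^n).$$
If $a_x>n\varrho^n$, the same bound holds because $|V(x)|\le\varrho^n$. Hence $\sum_{x\in X_n}a_x\ge c/n$ for all large $n$. This contradicts (6). ∎

### 5.7 Power-law hopping: proof of Theorem 2

Choose $\kappa$ with $s'<2\kappa<s$. The function $r^\kappa\tau(r)$ is unbounded, since otherwise $\sum|x|^{s'}|V(x)|^2$ would converge. So there are arbitrarily large $r$ with
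$$r^\kappa\tau(r)\ge\max\Big(1,\ \tfrac12\sup_{r'\le r}r'^\kappa\tau(r')\Big).$$
These $r$ are regular with $C_1=2$.

Choose $\theta$ so small that $\alpha=2-1/(1-\theta)$ satisfies $s\alpha>2\kappa$. By (6) and (12), we have $a_x\ge c|V(x)|^{2-\alpha}$ on a set of $P_r$-measure at least $3/4$. Therefore
$$\sum_xa_x\ge c\,r^{s\alpha}\tau(r)^2\ge c\,r^{s\alpha-2\kappa}\to\infty .$$
This again contradicts (6). ∎

## 6 Cauchy disorder and the fractal dimension

We say that a real variable $X$ has Cauchy parameter $\sigma$ if its center is $\operatorname{Re}\sigma$ and its half-width is $\operatorname{Im}\sigma$. For such $X$ and $\operatorname{Im}\zeta>0$,
$$\math E\log|X-\zeta|=\log|\zeta-\bar\sigma|,\qquad \mathbb E\frac{\operatorname{Im}\zeta}{|X-\zeta|^2}=\frac{\operatorname{Im}\zeta+\operatorname{Im}\sigma}{|\zeta-\bar\sigma|^2}. \tag{14}$$
The first formula also holds for real $\zeta$. The following facts are proved in Appendix B.

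**Lemma 10.** *Let the site energies be Cauchy, and fix $E$. The probability that $G(E)\delta_0$ exists is zero or one. If it is one, then $G_{00}(E)$ has Cauchy parameter $\overline G(0)$, and*
$$\mathbb E\log|G_{x0}(E)|\ge\log|\overline G(x)|,\qquad \mathbb E|G_{x0}(E)|^{1/2}\le CW^{-1/2}.$$

### 6.1 The lower bound: proof of Theorem 3(a)

We may assume $K<\infty$. By (2), all the vectors $G(E)\delta_x$ then exist almost surely. Fix $x\ne0$ with $\overline G(x)\ne0$, and put
$$\phi=G_{x0}/G_{xx},\qquad X=G\delta_0-G_{x0}u_x .$$
By (5), these do not depend on $\varepsilon_x$, and
$$(\varepsilon_x-\Sigma_x)\,G\delta_0=(\varepsilon_x-\Sigma_x)X+\phi u_x .$$

Lemma 10 gives $\phi\ne0$ almost surely. Also $X(x)=0$ and $(H-E)X=\delta_0-\phi\delta_x\ne0$, so $X$ and $u_x$ are linearly independent. The norm of the displayed vector is therefore $\|X\|\,|\varepsilon_x-\zeta|$ for some $\zeta$ with $\operatorname{Im}\zeta>0$. Setting $\varepsilon_x=\Sigma_x$ gives $|\phi|\,\|u_x\|=\|X\|\,|\Sigma_x-\zeta|$.

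Put $\ell=\|X\|\,|\zeta+iW|$, and let $\mathbb E_x$ average over $\varepsilon_x$. By (14),
$$\log\ell=\mathbb E_x\log\|(\varepsilon_x-\Sigma_x)G\delta_0\|,\qquad \mathbb E_x\frac{|G_{x0}|^2}{\|G\delta_0\|^2}=\frac{|\phi|^2}{\ell^2}\cdot\frac{W+\operatorname{Im}\zeta}{\operatorname{Im}\zeta}.$$
The triangle inequality gives
$$\frac{\ell}{|\phi|\,\|u_x\|}=\frac{|\zeta+iW|}{|\zeta-\Sigma_x|}\le1+\frac{|\Sigma_x+iW|}{\operatorname{Im}\zeta}\le\frac{|\Sigma_x+iW|}{W}\cdot\frac{W+\operatorname{Im}\zeta}{\operatorname{Im}\zeta}.$$
Consequently,
$$\mathbb E_x\frac{|G_{x0}|^2}{\|G\delta_0\|^2}\ge\frac{W|\phi|}{\ell\,\|u_x\|\,|\Sigma_x+iW|}. \tag{15}$$

By Lemma 10, (14) and translation invariance,
$$\mathbb E\log\ell=\mathbb E\log\|u_x\|=\tfrac12\log K,$$
$$\mathbb E\log|\Sigma_x+iW|=-\log|\overline G(0)|,\qquad \mathbb E\log|\phi|\ge\log|\overline G(x)/\overline G(0)| .$$
Jensen's inequality shows that the expectation of (15) is at least $W|\overline G(x)|/K$. For $x=0$ the corresponding expectation is $\mathbb E\|u_0\|^{-2}\ge1/K$. Since $\sum_x|G_{x0}|^2/\|G\delta_0\|^2=1$, the claim follows. ∎

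### 6.2 The upper bound: proof of Theorem 3(b)

We have $-1/G_{00}=\Sigma_0-\varepsilon_0$, and the two terms are independent. By Lemma 10, $\Sigma_0$ has Cauchy parameter $\sigma=-1/\overline G(0)-iW$. The identity $\operatorname{Im}\overline G(0)=W\sum_x|\overline G(x)|^2$ gives
$$\Gamma:=\operatorname{Im}\sigma=W\sum_{x\ne0}|\overline G(x)|^2/|\overline G(0)|^2 .$$
If $\Gamma=0$, then $V$ is diagonal and $K=1$.

Otherwise, let $\widetilde G$ be the resolvent at $E$ with $\varepsilon_0$ replaced by $\bar\sigma$. Then $\widetilde G\delta_0=u_0/(\bar\sigma-\Sigma_0)$ and $\operatorname{Im}\widetilde G_{xx}=\Gamma|\widetilde G_{x0}|^2$.

For $x\ne0$, as a function of $\varepsilon_x$, the entry $\widetilde G_{xx}$ is zero or has the form $1/(\varepsilon_x-\zeta)$ with $\operatorname{Im}\zeta\ge0$. So $\mathbb E\operatorname{Im}\widetilde G_{xx}\le1/W$. Using (14) for $x=0$, we obtain
$$\mathbb E\,\frac{\Gamma\|u_0\|^2}{|\Sigma_0-\sigma|^2}\le\frac1{2\Gamma}+\frac NW .$$
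Since $\mathbb E\log|\Sigma_0-\sigma|=\log(2\Gamma)$, Jensen's inequality bounds the left side from below by $K/(4\Gamma)$. ∎

### 6.3 Absence of eigenvalues: proof of Theorem 3(c)

Suppose that $E$ is good for $0$ with positive probability, for some $M$. By Lemma 10, $G(E)\delta_0$ exists almost surely and $G_{00}(E)\ne0$. For the Cauchy law, $\bigcup_ML_M=\mathbb R$. Given $p>1$, we may therefore enlarge $M$ so that
$$q_x=\mathbb P(E\in\mathcal E_0\cap\mathcal E_x)\ge1/p\qquad\text{for all }x.$$

Let $t_x$ be the summand in Lemma 6. Split $\mathbb E\log|G_{x0}|$ over this event and its complement. Lemma 10 and Jensen's inequality give
$$\log|\overline G(x)|\le q_x\log(t_x/q_x)+C .$$
The $t_x$ are bounded, so $|\overline G(x)|^p\le Ct_x$ and $\overline G\in\ell^p$.

Thus each energy in the set described in (c) is good with probability zero, for every $M$. Lemma 5 completes the proof. ∎

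### 6.4 The stratified ring: proof of Corollary 4

With $\zeta=E+iW$,
$$\overline G(x)=-\frac{\delta_{x0}}\zeta+\frac1N\sum_{k\le R}c_k\,e^{2\pi ig_kx/N},\qquad c_k=\frac{v_k}{\zeta(v_k-\zeta)} .$$
Here $|c_k|\asymp\min(|v_k|,1)$. Since $R=o(N)$, we have $|\overline G(0)|\asymp1$. Parseval's identity and $|\sum c_k|^2\le R\sum|c_k|^2$ give
$$\sum_{x\ne0}|\overline G(x)|^2\asymp R_{\rm eff}/N . \tag{16}$$
The upper bound follows from Theorem 3(b).

For the lower bound, fix $x\ne0$ and reveal the momenta one at a time. Put $S_k=\sum_{j\le k}e^{2\pi ig_jx/N}$. The conditional mean of the $k$-th exponential is $-S_{k-1}/(N-k+1)$.

By Hoeffding's inequality for sampling without replacement [18], $\max_k|S_k|\le C\sqrt{R\log N}$ with probability at least $1-N^{-2}$. On this event the conditional means contribute at most $C\sqrt{R_{\rm eff}\log N}$ to $N\overline G(x)$. Azuma's inequality gives the same bound for the martingale part.

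So, with probability tending to one,
$$\max_{x\ne0}|\overline G(x)|\le CN^{-1}\sqrt{R_{\rm eff}\log N}.$$
Together with (16), this gives $\sum_{x\ne0}|\overline G(x)|\ge c\sqrt{R_{\rm eff}/\log N}$. Now apply Theorem 3(a). ∎

## 7 Conclusions

On the infinite lattice, a bounded dispersion split into Lipschitz bands by gaps is incompatible with localization, for any i.i.d. disorder with a density. The same holds for bounded power-law hopping with exponent below the dimension. Both statements cover the spectral edges and arbitrarily strong disorder, and neither uses randomness in the hopping.

For Cauchy disorder, the size of an eigenfunction is bounded below through the averaged resolvent. This suggests why cooperative shielding appears for unbounded dispersions. Only then can the resolvent be summable while the hopping is not.

## 8 Outlook and discussion

Theorems 1 and 2 show that the spectrum is continuous. They do not decide between singular and absolutely continuous spectrum, and they do not cover unbounded hopping or singular disorder.

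Dipolar hopping $|x|^{-d}$ in $d\ge2$ lies outside both theorems. For bounded dipolar hopping and Cauchy disorder, Theorem 3(a) gives $K=\infty$, which is weaker than the absence of eigenvalues. It is natural to conjecture that every bounded $V\notin\ell^1$ excludes point spectrum.

On a finite ring, some condition on the momenta is necessary. If they form a subgroup and all $v_k$ are equal, the model splits into Richardson blocks and $K$ stays bounded. For random momenta a factor of two remains between our bounds on the fractal dimension. It would disappear if the right side of Theorem 3(a) could be replaced by a constant times its square.

## Appendix A: Tails of products

We prove (10). For $\rho>0$ let $B_\rho=[-\rho,\rho]^d\subset\mathbb R^d$, and put
$$\chi(x-y)=|B_{n\rho}|^{-1}\,\big\langle\mathbf 1_{x+B_{(n+1)\rho}},\ \mathbf 1_{y+B_{n\rho}}\big\rangle_{L^2(\mathbb R^d)} .$$
Then $0\le\chi\le1$, with $\chi=1$ on $|x|\le\rho$ and $\chi=0$ on $|x|>3n\rho$. The inner product representation shows that entrywise multiplication by $\chi$ increases operator norms by a factor of at most $(1+1/n)^{d/2}$.

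Let $A_j'$ be $A_j$ multiplied entrywise by $\chi$. Then $\|A_j-A_j'\|_2\le\tau_{A_j}(\rho)$, and $A_1'\cdots A_n'$ has range at most $3n^2\rho$. Telescoping with (4) gives
$$\tau_{A_1\cdots A_n}(3n^2\rho)\le e^{d/2}\sum_j\tau_{A_j}(\rho)\prod_{l\ne j}\|A_l\| .$$
Take $\rho=r'/(3n^2)$, multiply by $(r'/r)^\kappa$, and take the supremum over $r'\le r$. ∎

## Appendix B: Proof of Lemma 10

*Zero–one law.* Fix all site energies except $\varepsilon_x$. Suppose that $(H-E)w=\delta_0$ has solutions $w_1,w_2$ for two distinct values $t_1,t_2$ of $\varepsilon_x$. If either solution vanishes at $x$, it works for all values.

Otherwise, $\lambda w_1+(1-\lambda)w_2$ is a solution for the value $t$ whenever
$$\lambda(t-t_1)w_1(x)+(1-\lambda)(t-t_2)w_2(x)=0 .$$
This can be solved for $\lambda$ for all but at most one $t$. So the event $\{\delta_0\in\operatorname{Ran}(H-E)\}$ does not depend on any single coordinate, up to null sets. Kolmogorov's law applies. On $\mathbb Z_N$ the probability is one.

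*Averaging.* Fix $z=E+i\eta$ with $\eta>0$. The entries of $G(z)$ extend to site energies in the closed lower half-plane. They are bounded by $1/\eta$ and analytic in each variable. They are also continuous under coordinatewise convergence, because finitely supported vectors form a common core.

A Cauchy average is the Poisson integral at $-iW$. We apply it one variable at a time and pass to the limit by dominated convergence. For the subharmonic function $\max(\log|G_{x0}|,-L)$, followed by $L\to\infty$, this gives
$$\mathbb E\log|G_{x0}(z)|\ge\log\big|(V-z-iW)^{-1}_{x0}\big| .$$
For finitely supported $f\neq0$, and for $\Phi(w)=e^{itw}$ with $t>0$ or $\Phi(w)=(-iw)^{1/2}$, it gives
$$\mathbb E\,\Phi\big(\langle f,G(z)f\rangle\big)=\Phi\big(\langle f,(V-z-iW)^{-1}f\rangle\big).$$

In the upper half-plane, $\operatorname{Re}(-iw)^{1/2}\ge(|w|/2)^{1/2}$. By polarization, $\mathbb E|G_{x0}(z)|^{1/2}\le CW^{-1/2}$ uniformly in $\eta$. In particular, $\log^+|G_{x0}(z)|$ is uniformly integrable.

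If $G(E)\delta_0$ exists almost surely, let $\eta\downarrow0$. Fatou's lemma gives both inequalities. The exponential choice of $\Phi$ gives $\mathbb Ee^{itG_{00}(E)}=e^{it\overline G(0)}$ for $t>0$. This identifies the law of the real variable $G_{00}(E)$. ∎
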